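# Width versus Resampling: The Optimal Uniform Error of Graph Neural Networks with Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonon, Meyer-Brandis and Weber showed that permutation-equivariant neural networks (PENNs) with random node features approximate smooth functions of $N$-node graphs uniformly, with probability $1-\delta$. Their messages and readout have dimension of order $N^4/\delta^2$. They also proposed averaging a PENN over $M$ independent draws of the features. We determine how small the two dimensions can be, and how far averaging compensates when they are too small. With $d$ node features and $d'$ edge features, uniform universality holds if and only if the messages have dimension at least $(N-1)d'$ and the readout has dimension at least $(N-1)(d+(N-1)d')$, whatever the value of $M$. Below these thresholds the optimal uniform error is $\min\{1,K/M\}$ up to absolute constants, for an explicit integer $K$. For scalar messages and scalar edge weights we find the exact constant: the error is asymptotic to $(N-1)(N-2)/M$. In the same setting, the median of an odd number $M$ of draws is uniformly universal exactly when $M>2(N-1)(N-2)$.

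## 1. Introduction

Message-passing graph neural networks (GNNs) cannot separate graphs that the Weisfeiler–Leman test confuses (Xu et al., 2019; Morris et al., 2019). Random node features remove this obstruction (Sato et al., 2021; Abboud et al., 2021).

Gonon, Meyer-Brandis and Weber (2026) studied directed graphs with real features and a concrete architecture, the PENN, which goes back to Herzig et al. (2018). They proved universality in probability, both for one draw of the features and for an average of $M$ independent draws. For smooth targets they proved more: with probability $1-\delta$, one draw is accurate on all graphs with features in $[0,1]$ simultaneously. Such a uniform guarantee survives when the features are drawn once and frozen, even if later inputs depend on them.

A PENN passes the graph through two sums. Each node adds the messages on its incoming edges, and a global readout adds over the nodes. In the uniform theorem of Gonon et al., both sums have dimension at least $4N^4/\delta^2$. We ask how far these dimensions can be lowered, and whether resampling can stand in for them.

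Our first contribution answers both questions for all widths. Let $p$ be the message dimension and $w$ the readout dimension, and put

$$n_\psi=(N-1)d',\qquad n_\alpha=(N-1)(d+n_\psi),$$

$$K=\max\Big\{(N-1)\Big\lfloor\frac{n_\psi-1}{p}\Big\rfloor,\ \Big\lfloor\frac{n_\alpha-1}{w}\Big\rfloor\Big\}.\tag{1}$$

The optimal uniform error of an average of $M$ draws is $\min\{1,K/M\}$, up to absolute constants (Theorem 3). Thus the least widths for uniform universality are exactly $n_\psi$ and $n_\alpha$, and no fixed number of draws lowers either of them. On the other hand, widths one reach accuracy $\varepsilon$ with $O(1/\varepsilon)$ draws, where a Monte Carlo estimate would suggest $\varepsilon^{-2}$. For networks that output class probabilities, the formula $\min\{1,K/M\}$ is exact for a range of widths (Theorem 8). The lower bounds hold for every distribution of the random features and for networks of any size.

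Our second contribution concerns scalar messages on graphs with scalar edge weights. We show that one input can make $(N-1)(N-2)$ independent draws all return the negative of the correct answer, and that a suitable network never has more inaccurate draws than this. This gives the exact leading constant of the error (Theorem 9). It also separates two ways of combining draws. The mean is never uniformly universal, while the median becomes so at a sharp threshold (Theorem 10).

Section 2 fixes notation, and Section 3 defines the model and reviews earlier work. Section 4 treats general widths and Section 5 scalar messages. Section 6 concludes. The appendices contain the auxiliary lemmas and the constructions.

## 2. Notation and Domain of Graphs

**Notation.** We write $[n]=\{1,\dots,n\}$. For arrays, $\|\cdot\|$ is the maximum norm. For functions of a graph it also includes the supremum over all graphs. The set $\mathcal P_l$ of probability vectors in $\mathbb R^l$ carries the total variation distance $\frac12\|\cdot\|_1$.

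**The domain of graphs.** Fix $N\ge3$ and $d,d'\ge1$. A graph is a pair $G=(x,a)$ of node features $x_j\in[0,1]^d$ and edge features $a_{ij}\in[0,1]^{d'}$, with $a_{jj}=0$. The neighborhood of $j$ is $\mathcal N(j)=\{i:a_{ij}\ne0\}$. We call $(a_{ij})_{i\ne j}\in[0,1]^{n_\psi}$ the *column* of node $j$. The graphs form a cube $\mathcal D$ of dimension

$$D=N(d+n_\psi).$$

A permutation $\sigma\in S_N$ acts by renumbering the nodes. A function $f:\mathcal D\to\mathbb R^{N\times l}$ is *equivariant* if $f(\sigma(G))_{\sigma(k)}=f(G)_k$ for all $\sigma$, $G$ and $k$.

## 3. Message-Passing GNNs and Resampled Node Features

### 3.1 PENNs and Their Widths

**Definition 1.** For additional features $r\in\mathbb R^{N\times d_r}$, put $\tilde x_j=(x_j,r_j)$. A PENN with feedforward components $\psi,\alpha,\phi,\rho$ computes

$$s_j=\sum_{i\in\mathcal N(j)}\psi(\tilde x_j,a_{ij},\tilde x_i),\qquad z=\sum_{j\in[N]}\alpha(\tilde x_j,s_j),$$

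$$F(G,r)_k=\rho\Big(\tilde x_k,\ \sum_{i\in\mathcal N(k)}\phi(\tilde x_k,a_{ik},\tilde x_i),\ z\Big).$$

It has *widths* $(p,w)$ if $\psi$ has at most $p$ outputs and $\alpha$ has at most $w$ outputs.

This is the architecture of Gonon et al. (2026). We restrict neither the hidden layers, nor $d_r$, nor the number of outputs of $\phi$. Our lower bounds use only the continuity of the four components. Our upper bounds use ReLU networks.

The map $r\mapsto F(\cdot,r)$ is continuous into the bounded functions on $\mathcal D$. Hence its values lie in a separable normed space, and the suprema below are measurable.

### 3.2 Random Node Features and the Optimal Error

Let $R^{(1)},R^{(2)},\dots$ be independent copies of a random matrix $R\in\mathbb R^{N\times d_r}$. We call them *draws* and write

$$\bar F_M=\frac1M\sum_{q=1}^M F(\cdot,R^{(q)}).$$

Our constructions use two laws with independent scalar entries. *Uniform features* have each $R_j$ uniform on $[0,1]$. *Ordered features* have $R_j$ uniform on $[(j-1)/N,\,j/N)$, so they are fixed identifiers with added noise.

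**Definition 2.** For a target $f$, consider the infimum of all $\varepsilon$ such that some law of $R$ and some PENN of widths $(p,w)$ satisfy

$$\mathbb P\big(\|\bar F_M-f\|\le\varepsilon\big)\ge1-\delta.\tag{2}$$

The *optimal error* $E_{p,w}(M,\delta)$ is the supremum of this infimum over all $l$ and all continuous equivariant $f:\mathcal D\to[-1,1]^{N\times l}$.

The mean of $M$ draws is *uniformly universal* at widths $(p,w)$ if (2) can be achieved for every continuous equivariant $f$ and all $\varepsilon,\delta>0$. We use the same term for the coordinatewise median.

**Related literature.** Averaging over node identifiers appears in the relational pooling of Murphy et al. (2019). Nerem et al. (2026) trade the number of random colors against the number of draws needed to distinguish pairs of graphs. Loukas (2020) bounds depth times width by counting communicated bits, which does not constrain sums of real numbers.

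The closest lower bound is due to Wagstaff et al. (2022). They show that Deep Sets on $n$ scalars need latent dimension $n$ for uniform approximation. Like the topological bounds of DeVore et al. (1989), this concerns one deterministic encoder. Randomness changes the picture: Krieg et al. (2024, Remark 5) observe that one random continuous measurement approximately recovers any fixed vector with high probability.

Sums of several scalar encoders are the subject of Kolmogorov's (1957) superposition theorem. Sternfeld (1985) proved its $2n+1$ terms necessary for exact representation with fixed inner functions, for $n\ge2$. There the terms are designed together, whereas ours are independent and identically distributed. Our constructions borrow Kolmogorov's staircases with disjoint gaps, which Kůrková (1992) used for networks. Lu et al. (2021) use medians of shifted networks to repair such gaps. We know of no earlier result that determines the uniform error in terms of the widths and the number of independent draws.

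## 4. The Optimal Error of Averaged PENNs

### 4.1 Real-Valued Outputs

**Theorem 3.** Let $p,w,M\in\mathbb N$ and $\delta\in(0,1/3)$, and let $K$ be as in (1). Then

$$\frac1{10}\min\Big\{1,\frac KM\Big\}\ \le\ E_{p,w}(M,\delta)\ \le\ \min\Big\{1,\frac{18K}M\Big\}.$$

The upper bound holds with uniform features.

**Corollary 4.** For every fixed $M$, the mean of $M$ draws is uniformly universal if and only if $p\ge n_\psi$ and $w\ge n_\alpha$. Both conditions remain necessary for polynomial targets.

*Proof.* The two conditions say that $K=0$. Equivariant polynomials are dense among continuous equivariant functions, by the Weierstrass theorem and averaging over $S_N$. ∎

In particular, the conditions are necessary for the smooth targets of Gonon et al. (2026, Section 5).

All our lower bounds use one of two families of test graphs. Each family has parameters $u=(u_1,\dots,u_J)$, with blocks $u_j\in[0,1]^n$, and a bottleneck dimension $b$.

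- **Message family.** Fix $x_i=(i/N,\dots,i/N)$. Column $1$ is zero, and column $j+1$ equals $(1+u_j)/2$, coordinatewise. Put $(J,n,b)=(N-1,n_\psi,p)$ and $\Phi_j=s_{j+1}$.
- **Readout family.** Both $x_1$ and column $1$ are zero. For $i\ge2$, the feature $x_i$ ranges over $[(i-\frac12)/N,\,i/N]^d$ and column $i$ ranges over $[\frac12,1]^{n_\psi}$. Parametrize this box affinely by one block $u_1$. Put $(J,n,b)=(1,n_\alpha,w)$ and $\Phi_1=z$.

We identify $u$ with its graph. Within a family the neighborhoods do not change. Therefore:

> $(\ast)$ The output $F(u,r)_1$ depends on $u_j$ only through $\Phi_j(u_j,r)\in\mathbb R^b$, and $\Phi_j$ is continuous.

Let $C$ be $[-1,1]^l$ or $\mathcal P_l$. Every continuous $g$ from a test family to $C$ is the restriction of $f_1$ for some continuous equivariant $f:\mathcal D\to C^N$. Indeed, node features increase strictly with the node index, so the $N!$ permuted copies of the family are disjoint. Define $g$ on these copies by invariance, extend it by Tietze's theorem, project onto $C$, and average over $S_N$. Use the result as the output of every node.

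In this section we work with a family for which $J\lfloor(n-1)/b\rfloor=K$.

**Proposition 5.** Let $\kappa\le K$ and fix any $r^{(1)},\dots,r^{(\kappa)}$. There are $\tau\in[n]^J$ and test graphs $u(t)$, $t\in[0,1]^J$, with $u(t)_{j,\tau_j}=t_j$ for all $j$, such that each function $t\mapsto F(u(t),r^{(q)})_1$ is constant in at least one of the variables $t_j$.

*Proof.* Split $[\kappa]$ into $J$ groups of at most $\lfloor(n-1)/b\rfloor$ indices. The maps $\Phi_j(\cdot,r^{(q)})$ with $q$ in group $j$ have fewer than $n$ components in total. By Lemma 12, they are all constant on some set on which a coordinate $\tau_j$ takes every value in $[0,1]$. Choose $u_j(t_j)$ in this set with $\tau_j$-th coordinate $t_j$, and put $u(t)=(u_j(t_j))_j$. By $(\ast)$, the outputs in group $j$ do not depend on $t_j$. ∎

*Proof of Theorem 3.* The zero network has error at most $1$. The bound $18K/M$ is part of Corollary 18.

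For the lower bound, assume $K\ge1$. Let $f$ extend the function with components

$$g_\tau(u)=\prod_{j=1}^J(1-2u_{j,\tau_j}),\qquad\tau\in[n]^J.\tag{3}$$

Put $\kappa=\min\{K,M\}$ and $X_q=F(\cdot,R^{(q)})-f$. Apply Proposition 5 to an arbitrary realization of the first $\kappa$ draws.

On $\{0,1\}^J$, the function $\chi(t)=g_\tau(u(t))$ is the parity $\prod_j(1-2t_j)$. It is orthogonal to every function that is constant in some variable. Hence

$$2^{-J}\sum_{t\in\{0,1\}^J}\chi(t)\sum_{q=1}^\kappa X_q(u(t))_{1,\tau}=-\kappa .$$

It follows that $\|X_1+\dots+X_\kappa\|\ge\kappa$ surely.

If (2) holds, then $\|X_1+\dots+X_M\|\le M\varepsilon$ with probability at least $1-\delta$. By Lemma 13, $\|X_1+\dots+X_\kappa\|\le10M\varepsilon$ with positive probability. Thus $\varepsilon\ge\kappa/(10M)$. ∎

**Remark 6.** The lower bound extends in two directions.

(a) *One output suffices for the message family.* Let one entry of column $1$ vary as a selector, and assign it a different value for each $\tau$. Take a scalar target that equals $g_\tau$ at that value, and interpolate linearly between the values. The maps $\Phi_j$ do not depend on the selector. So the proof applies with "component $\tau$" read as "the output at the selector value of $\tau$". The same holds in Section 5.

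(b) *Depth does not help against the readout family.* There, node $1$ has no incoming edges. In a multi-layer PENN its output is therefore a function of the readouts of all layers. The lower bound holds with $K=\lfloor(n_\alpha-1)/w\rfloor$, where $w$ is the sum of the readout widths.

**Example 7.** The obstruction already appears for triangles. Let $d'=1$ and

$$f(G)_k=\sum_{i\ne j}a_{ik}a_{jk}a_{ij},$$

the weighted count of transitive triangles ending at $k$. Let $a_{32},\dots,a_{N2}$ range over $[\frac12,1]$, and set all other features to zero.

For any $\kappa\le\lfloor(N-3)/p\rfloor$ draws, Lemma 12 gives an index $i$ and two such graphs, with $a_{i2}=\frac12$ and $a_{i2}=1$, that have the same $s_2$ in each draw. Now set $a_{21}=a_{i1}=1$ in both graphs. Then $f_1=a_{i2}$ differs by $\frac12$, while the $\kappa$ outputs at node $1$ agree. So $\|X_1+\dots+X_\kappa\|\ge\kappa/4$. By Lemma 13, (2) with $\delta<1/3$ forces

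$$\varepsilon\ge\frac1{40}\min\Big\{1,\frac1M\Big\lfloor\frac{N-3}{p}\Big\rfloor\Big\}.$$

### 4.2 Class Probabilities

For node classification, we apply a softmax to the output of each draw before averaging. Define $E^{\mathrm{cl}}_{p,w}(M,\delta)$ as in Definition 2, with targets $f:\mathcal D\to\mathcal P_l^N$. The error is now the largest total variation distance over all graphs and nodes.

**Theorem 8.** For all $p,w,M\in\mathbb N$ and $\delta\in(0,1)$,

$$\min\{1,K/M\}\le E^{\mathrm{cl}}_{p,w}(M,\delta)\le\min\{1,9K/M\}.$$

If $p$ divides $n_\psi-1$ and $w\ge N(d+p)$, then

$$E^{\mathrm{cl}}_{p,w}(M,\delta)=\min\Big\{1,\frac{(N-1)(n_\psi-1)}{pM}\Big\}.$$

*Proof.* The upper bounds follow from Corollary 18, and the exact formula uses case (iv) of Proposition 17.

For the lower bound, fix $L\in\mathbb N$. Take one class for each $\beta\in\{0,\dots,L\}^{J\times n}$, and let $f$ extend the partition of unity

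$$g_\beta(u)=\prod_{j,i}\big(1-|Lu_{j,i}-\beta_{j,i}|\big)_+ .$$

Apply Proposition 5 to the first $\kappa=\min\{K,M\}$ draws, and restrict $t$ to the grid $\{0,1/L,\dots,1\}^J$. The vector $g(u(t))$ is supported on

$$A_t=\{\beta:\beta_{j,\tau_j}=Lt_j\text{ for all }j\},$$

and these sets are pairwise disjoint.

Each of the $\kappa$ draws returns a probability vector that is constant in some $t_j$. Its mass on $A_t$, averaged over the grid, is therefore at most $1/(L+1)$. So for some $t$ these draws together put mass at most $\kappa/(L+1)$ on $A_t$. Every other draw puts mass at most $1$ there. Hence the error is at least $\frac\kappa M\cdot\frac L{L+1}$ for every realization. Let $L\to\infty$. ∎

## 5. Scalar Messages

Throughout this section $d'=p=1$ and $w\ge N(d+1)$. Then (1) gives

$$K=(N-1)(N-2).$$

**Theorem 9.** For every $\delta\in(0,1/2)$,

$$\lim_{M\to\infty}M\,E_{1,w}(M,\delta)=(N-1)(N-2).$$

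**Theorem 10.** Let $M$ be odd. The median of $M$ draws is uniformly universal at widths $(1,w)$ if and only if $M>2(N-1)(N-2)$. For smaller $M$, there are a target bounded by $1$ and a $\delta>0$ for which no error below $1$ is achievable with probability $1-\delta$.

Proposition 5 makes $K$ draws uninformative, which costs each of them one unit of error. The sharp results need an input on which each of $K$ draws errs by two units. We obtain it by making each draw confuse the input with a graph that is *independent of that draw* and has the opposite target value.

We use the message family, so $J=n=N-1$, and the target (3). Put $\Theta=[n]^J$. Each parameter now belongs to its own edge, so

$$\Phi_j(u_j,r)=\sum_{i=1}^n\psi^r_{j,i}(u_{j,i})$$

with real functions $\psi^r_{j,i}$, jointly continuous in $r$ and the argument. Put $\Delta^r_{j,i}=\psi^r_{j,i}(1)-\psi^r_{j,i}(0)$. The *type* of $r$ is the vector $\tau\in\Theta$ in which $\tau_j$ is the least index $i$ minimizing $|\Delta^r_{j,i}|$.

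**Proposition 11.** Suppose that for all fixed $u$ and $\tau$,

$$\mathbb P\big(|F(u,R)_{1,\tau}-g_\tau(u)|>\eta\big)\le\gamma.\tag{4}$$

Let $P\ge K$. Whenever $K$ of the first $P$ draws have a common type, one can select such draws, their type $\tau$, and a test graph $U$ with $g_\tau(U)=1$, all measurably in the first $P$ draws. Outside an event of probability at most $|\Theta|P^K(P+K)\gamma$, this selection has the following property. The value $F(U,R^{(q)})_{1,\tau}$ is within $\eta$ of $-1$ for the $K$ selected draws, and within $\eta$ of $+1$ for the other $q\le P$.

*Proof.* Let $r$ have type $\tau$, and fix $(j,i)$. Since $|\Delta^r_{j,\tau_j}|\le|\Delta^r_{j,i}|$, one of the two numbers $\psi^r_{j,i}(v)+\Delta^r_{j,\tau_j}$, $v\in\{0,1\}$, lies between $\psi^r_{j,i}(0)$ and $\psi^r_{j,i}(1)$. By the intermediate value theorem, there are $\xi\in[0,1]$ and $v\in\{0,1\}$ with

$$\psi^r_{j,i}(\xi)+\psi^r_{j,\tau_j}(0)=\psi^r_{j,i}(v)+\psi^r_{j,\tau_j}(1).\tag{5}$$

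Let $\xi_{j,i}(r)$ be the least such $\xi$. This function is lower semicontinuous on each type class, hence Borel.

A *plan* consists of some $\tau\in\Theta$ and an injection $\iota$ from the $K$ pairs $e=(j,i)$ with $i\ne\tau_j$ into $[P]$. There are at most $|\Theta|P^K$ plans. For a fixed plan, define a random graph $U$ by

$$U_{j,\tau_j}=0,\qquad U_e=\xi_e(R^{(\iota(e))}).$$

For $e=(j,i)$ and $v\in\{0,1\}$, obtain $U^{e,v}$ from $U$ by setting entry $e$ to $v$ and entry $(j,\tau_j)$ to $1$. Then $g_\tau(U)=1$ and $g_\tau(U^{e,v})=-1$.

The graph $U^{e,v}$ is independent of draw $\iota(e)$, because the only entry that used this draw has been overwritten. The graph $U$ is independent of each draw outside the range of $\iota$. This gives $2K+(P-K)$ pairs of a graph and an independent draw. Apply (4) to each pair and take a union bound over all plans. Outside an event of the stated probability, component $\tau$ is $\eta$-accurate for every such pair.

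Now select the first plan whose $K$ draws all have the type $\tau$ of the plan. By (5) and $(\ast)$, draw $\iota(e)$ has the same output on $U$ as on one of the two graphs $U^{e,v}$. That output is within $\eta$ of $-1$. ∎

*Proof of Theorem 9.* Case (iv) of Proposition 17 and Corollary 18 give $E_{1,w}(M,\delta)\le K/(M-K)$ for $M>K$.

Suppose the lower limit were less than $K$. Then there is $A\in(0,K)$ such that, for infinitely many $M$, some law and some PENN satisfy (2) for the target (3) with $\varepsilon=A/M$. Put $P=K|\Theta|$ and fix $\eta\in(0,(K-A)/P)$. By Lemma 14, (4) holds with $\gamma=O(1/M)$.

Among $P$ draws, some $K$ always share a type. Take $\tau$ and $U$ from Proposition 11, and put

$$Y_q=F(U,R^{(q)})_{1,\tau}-1,\qquad q\le M+P.$$

For $M>P$, with probability $1-O(1/M)$,

$$\sum_{q=1}^PY_q\le-2K+P\eta\qquad\text{and}\qquad\sum_{q=M+1}^{M+P}Y_q\ge-P\eta .$$

The first bound is Proposition 11. The second follows from (4), because these draws are independent of $(\tau,U)$.

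The guarantee (2) covers all graphs, including $U$, and applies to any $M$ of the draws. So each of the inequalities

$$\sum_{q=1}^MY_q\ge-A,\qquad\sum_{q=P+1}^{M+P}Y_q\le A$$

holds with probability at least $1-\delta$. Since $2\delta<1$, all four inequalities hold together with positive probability when $M$ is large. Subtracting the last two gives

$$-2A\le\sum_{q=1}^PY_q-\sum_{q=M+1}^{M+P}Y_q\le-2K+2P\eta .$$

This contradicts the choice of $\eta$. ∎

*Proof of Theorem 10.* Sufficiency follows from case (iv) of Proposition 17 and Corollary 18.

Let $M<2K$. Suppose the median approximates the target (3) uniformly to within $\eta<1$, with probability at least $1-\delta$. At a fixed graph and component, the median fails if all $M$ draws exceed the target by more than $\eta$. The same is true if all fall short by more than $\eta$. Hence (4) holds with $\gamma=2\delta^{1/M}$.

Apply Proposition 11 with $P=K$. The first $K$ draws share a type with probability at least $|\Theta|^{1-K}$. So with probability at least

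$$|\Theta|^{1-K}-4|\Theta|K^{K+1}\delta^{1/M},$$

they all return a negative value at a graph where the target is $1$. They include more than half of the first $M$ draws, so the median is negative there too. For small $\delta$, depending only on $N$ and $M$, the displayed probability exceeds $\delta$. This is a contradiction. ∎

**Discussion.**

- The exact constants are attained with ordered features, but the simplest model loses little. Take uniform features, $p=w=1$ and $\phi\equiv0$. By Proposition 17(i) and Corollary 18, the error of the mean is at most $D/(M-D)$ for $M>D$, and the median is uniformly universal for odd $M>2D$. For fixed $d$ we have $D=(1+O(1/N))K$.
- Uniformity in the graph is essential. In that same model, a fixed graph meets a ramp of a given draw with probability at most $D/T$, in the notation of Appendix B, and $T$ is as large as we like. So one draw of widths one suffices if the graph is chosen before the features.
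- Independence is essential for Theorem 3. Kolmogorov's theorem writes every continuous function on $[0,1]^D$ as $\sum_{q=1}^{2D+1}\chi_q\big(\sum_e\varphi_{q,e}(y_e)\big)$ with continuous univariate functions, and we may normalize $\varphi_{q,e}(0)=0$. With deterministic features $r^{(q)}_j$ that encode $(q,j)$, a mean of $2D+1$ evaluations of widths one therefore reaches any accuracy.
- The results concern dimensions and draws. We give no bound on the number or size of the weights, and the narrow constructions need high numerical precision.

## 6. Conclusion

We have found the least message and readout widths at which PENNs with random features are uniformly universal. Below them, independent resampling lowers the uniform error at the rate $K/M$ and never removes it. A median of finitely many draws is uniformly universal even at widths one.

For real outputs, the leading constant is determined here only for scalar messages and scalar edge weights. It remains open in the other cases. For multi-layer networks we have proved the readout bound but not the message bound.

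## Appendix A. Auxiliary Results for the Lower Bounds

We use two classical facts (Hurewicz and Wallman, 1941). First, $\mathbb R^b$ has open covers of arbitrarily small mesh in which each point lies in at most $b+1$ sets. The second is Lebesgue's covering theorem: if each point lies in at most $n$ members of a finite open cover of $[0,1]^n$, then some member meets two opposite faces. The next lemma is a standard consequence.

**Lemma 12.** Let $\Phi:[0,1]^n\to\mathbb R^b$ be continuous, with $b<n$. On some fiber of $\Phi$, some coordinate takes every value in $[0,1]$.

*Proof.* Take a cover of $\mathbb R^b$ as above, with mesh at most $1/\mu$. The connected components of the preimages of its members form an open cover of the cube with multiplicity at most $n$. By Lebesgue's theorem, applied to a finite subcover, some component $W_\mu$ meets two opposite faces. Some coordinate therefore takes every value on $W_\mu$.

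Pass to a subsequence along which this coordinate is fixed and the sets $\Phi(W_\mu)$ converge to a point $y$. For each $t$, choose points of $W_\mu$ whose coordinate equals $t$. Any limit point of these lies in $\Phi^{-1}(y)$ and has coordinate $t$. ∎

The next lemma is a form of an inequality of Montgomery-Smith (1993). We include the short argument.

**Lemma 13.** Let $S_k$ be the partial sums of i.i.d. random elements of a separable normed space. If $\mathbb P(\|S_M\|>t)\le\delta<1/3$, then $\mathbb P(\|S_k\|>10t)\le\delta$ for all $k\le M$.

*Proof.* Conditioning on $S_M-S_k$ gives a point $c_k$ with $\mathbb P(\|S_k-c_k\|>t)\le\delta$. We take $c_0=c_M=0$.

For $j+k\le M$, the variables $S_j$, $S_{j+k}-S_j$ and $S_{j+k}$ are simultaneously within $t$ of $c_j$, $c_k$ and $c_{j+k}$ with positive probability. Hence $\|c_j+c_k-c_{j+k}\|\le3t$.

Put $\mu=\max_k\|c_k\|$. For $k\le M/2$ we get $\|c_k\|\le(\mu+3t)/2$. For $k>M/2$ we get $\|c_k\|\le\|c_{M-k}\|+3t\le(\mu+9t)/2$. So $\mu\le9t$. ∎

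**Lemma 14.** Let $A,\eta>0$ and $\delta<1/2$. If $Y_1,\dots,Y_M$ are i.i.d. real random variables with $\mathbb P(|\sum_qY_q|>A)\le\delta$, then $\mathbb P(|Y_1|>\eta)\le c/M$, where $c$ depends only on $A$, $\eta$ and $\delta$.

*Proof.* Let $\varphi$ be the characteristic function of $Y_1$, and put $t_0=(\frac12-\delta)/A$. For $|t|\le t_0$,

$$|\varphi(t)^M-1|\le A|t|+2\delta\le\tfrac12+\delta<1 .$$

So $\varphi$ has a continuous logarithm $\ell$ on this interval, with $\ell(0)=0$. By continuity, $M\ell$ is the principal logarithm of $\varphi^M$. Thus $M|\ell|\le c_0:=-\log(\frac12-\delta)$.

Since $\operatorname{Re}\ell\le0$, we have $|\varphi-1|\le|\ell|\le c_0/M$. Averaging over $[-t_0,t_0]$ gives

$$\mathbb E\Big[1-\frac{\sin t_0Y_1}{t_0Y_1}\Big]\le\frac{c_0}M .$$

The integrand is nonnegative, and it is bounded away from zero on $\{|Y_1|>\eta\}$. ∎

## Appendix B. Constructions for the Upper Bounds

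Let $C$ be $[-1,1]^l$ with the maximum norm, or $\mathcal P_l$ with total variation. Distances between outputs refer to this choice. Fix a continuous equivariant $f:\mathcal D\to C^N$, a number $M$ of draws, and $\delta,\eta\in(0,1)$.

Let $T\ge(NM)^2/\delta$ be a multiple of $N$. A scalar feature has *label* $h\in[T]$ if it lies in $[(h-1)/T,\ h/T-1/T^2]$. Let $\mathfrak A$ be the event that all $NM$ features $R^{(q)}_j$ have labels and that these labels are distinct. For both uniform and ordered features,

$$\mathbb P(\mathfrak A^c)\le\frac{NM}T+\frac{(NM)^2}{2T}\le\delta .$$

We describe the components as continuous functions that read the labels $h_j$ instead of the features. The label intervals are closed and disjoint, so Tietze's theorem turns them into continuous functions of the features. All arguments then range over bounded sets. By uniform continuity and the universal approximation theorem (Leshno et al., 1993), we may finally substitute ReLU networks with the same numbers of outputs, changing $F$ by at most $\eta$.

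**Lemma 15.** Let $Z$ be a compact metric space, and let $\Phi:Z\to\mathbb R^b$ and $g:Z\to C$ be continuous. Suppose that values of $g$ on the same fiber of $\Phi$ are at distance less than $\eta$. Then there is a continuous $\hat g:\mathbb R^b\to C$ such that $\hat g\circ\Phi$ is within $\eta$ of $g$.

*Proof.* By compactness, there is $\gamma>0$ such that $g(\zeta)$ and $g(\zeta')$ are within $\eta$ whenever $\|\Phi(\zeta)-\Phi(\zeta')\|<\gamma$. Cover $\Phi(Z)$ by finitely many open $\gamma$-balls with centers $\Phi(\zeta_i)$, and add the open set $\mathbb R^b\setminus\Phi(Z)$. Take a subordinate partition of unity $(\lambda_i)$, with $\lambda_0$ belonging to the added set. Put $\hat g=\lambda_0g(\zeta_1)+\sum_{i\ge1}\lambda_ig(\zeta_i)$. ∎

**Lemma 16.** For each $b$ there is a continuous map $\operatorname{enc}:[T]\times[0,1]^b\to\mathbb R^{(N-1)b}$ with the following property. For $H\subseteq[T]$ with $|H|\le N-1$, the sum $\sum_{h\in H}\operatorname{enc}(h,y_h)$ determines $H$ and $(y_h)_{h\in H}$. Every continuous vector-valued function of these data is a continuous function of the sum.

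*Proof.* We use a Vandermonde encoding with an offset in the first coordinate:

$$\operatorname{enc}(h,y)=(y,hy,\dots,h^{N-2}y)+(N2^h,0,\dots,0).$$

The first coordinate of the sum is $N\sum_{h\in H}2^h$ plus a number in $[0,N-1]$. It determines $H$, and the Vandermonde system then determines the $y_h$. The data form a finite disjoint union of compact cubes, so the inverse map is continuous. Tietze's theorem gives the last claim. ∎

**Proposition 17.** In each row of the table there are continuous components of widths $(p,w)$ for which $F$ is the mean of $m$ *channels* $F_1,\dots,F_m$ with values in $C^N$, and the following holds on $\mathfrak A$. For every graph $G$ and node $k$, all but at most $m\bar K$ of the $mM$ values $F_c(G,R^{(q)})_k$ are within $\eta$ of $f(G)_k$.

| Case | Features | Widths | $m$ | $\bar K$ |
|---|---|---|---|---|
| (i) | uniform | $p$ divides $w$ | $w$ | $Nn_\psi/p+Nd/w$ |
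| (ii) | uniform | $p=n_\psi$ | $w$ | $D/w$ |
| (iii) | uniform | $p=n_\psi$, $w=n_\alpha$ | $1$ | $0$ |
| (iv) | ordered | $w=N(d+p)$ | $p$ | $(N-1)(n_\psi-1)/p$ |

*Proof.* Choose $L$ so that $f(G)_k$ and $f(G')_k$ are at distance less than $\eta$ whenever $\|G-G'\|\le2/L$. Put $B=L+1$.

Choose pairwise disjoint nonempty open intervals $I_{h,c}\subset(0,1)$ for $(h,c)\in[T]\times[m]$. Let $\Gamma_{h,c}$ be the union of the *ramps* $(\mu+I_{h,c})/L$ for $\mu=0,\dots,L-1$. The sets $\Gamma_{h,c}$ are pairwise disjoint.

Let $Q_{h,c}:[0,1]\to[0,L]$ be the continuous staircase that starts at $0$, rises linearly by $1$ on each ramp, and is constant elsewhere. It is integer-valued off $\Gamma_{h,c}$, and

$$|Q_{h,c}(t)-Lt|\le1\qquad\text{for all }t\in[0,1].\tag{6}$$

*Case (i).* For $c\in[w]$, let $\bar c\in[p]$ be its residue modulo $p$. Assign distinct digit positions $\pi(\cdot)\in\mathbb N$ to all labels, all pairs in $[T]\times[d]$, and all triples in $[T]^2\times[d']$. Put $\phi\equiv0$ and

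$$\psi_c=\sum_{\nu=1}^{d'}B^{\pi(h_i,h_j,\nu)}Q_{h_j,c}(a_{ij\nu}),\qquad c\in[p],$$

$$\alpha_c=s_{j,\bar c}+B^{\pi(h_j)}+\sum_{\nu=1}^{d}B^{\pi(h_j,\nu)}Q_{h_j,c}(x_{j\nu}),\qquad c\in[w].$$

Since $\psi$ vanishes at $a_{ij}=0$, the readout is continuous in $G$.

Call channel $c$ *clean* if no $a_{ij\nu}$ lies in $\Gamma_{h_j,\bar c}$ and no $x_{j\nu}$ lies in $\Gamma_{h_j,c}$. Let $Z_c$ be the set of triples $(G,h,k)$ for which the labeling $h$ is injective and $c$ is clean. This set is compact. On it, $z_c$ is an integer whose base-$B$ digits list the labels and all staircase values.

Suppose two triples $(G,h,k)$ and $(G',h',k')$ in $Z_c$ have the same value of $(h_k,z_c)$. Matching equal labels gives a permutation $\sigma$ with $\sigma(k)=k'$, and (6) gives $\|\sigma(G)-G'\|\le2/L$. By equivariance, $f(G)_k$ and $f(G')_{k'}$ are at distance less than $\eta$. Lemma 15 therefore gives a $C$-valued function $\hat g_c(h_k,z_c)$ that is $\eta$-accurate on $Z_c$. Let $\rho$ be the mean of the $\hat g_c$.

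Now fix $G$ and work on $\mathfrak A$. Each coordinate of $G$ lies in at most one set $\Gamma_{h,c}$, and the label $h$ occurs in at most one draw. So an edge coordinate makes at most $w/p$ pairs $(q,c)$ unclean, and a node coordinate at most one. The total is at most $Nn_\psi w/p+Nd=w\bar K$.

*Case (ii).* Send the message $\operatorname{enc}(h_i,a_{ij})$ of Lemma 16, with $b=d'$. From its sum and $h_j$, the component $\alpha$ can compute the $w$ message sums that case (i) uses for widths $(w,w)$. Continue as in case (i).

*Case (iii).* Put

$$\psi=\phi=\frac{(a_{ij},h_ia_{ij},\dots,h_i^{N-2}a_{ij})}{NT^N},\qquad\alpha=\operatorname{enc}\big(h_j,(x_j,s_j)\big),$$

using Lemma 16 with $b=d+n_\psi$. The input $(x_k,h_k,s_k,z)$ of $\rho$ is continuous in $G$. It determines the contribution of node $k$ to $z$, and hence the sum of the other $N-1$ contributions. It therefore determines all triples $(h_j,x_j,s_j)$. Once the labels are known, each $s_j$ determines column $j$ through a Vandermonde system. So the input of $\rho$ determines $f(G)_k$, and Lemma 15 applies.

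*Case (iv).* With ordered features, the label $h_j$ reveals $j$. List column $j$ in a fixed order as $y_{j,0},\dots,y_{j,n_\psi-1}$. Choose $\psi$ so that

$$s_{j,c}=\sum_{\nu=0}^{n_\psi-1}B^\nu Q_{h_j,c}(y_{j,\nu}),\qquad c\in[p].$$

Let $\phi$ write each edge feature into its own slot, so that its sum at node $k$ is column $k$. Let $\alpha$ write $(x_j,s_j)$ into the $j$-th of $N$ blocks.

Call channel $c$ clean at node $k$ if $y_{j,\nu}\notin\Gamma_{h_j,c}$ for all $j\ne k$ and all $\nu\ge1$. For $j\ne k$, the sum $s_{j,c}$ is then an integer multiple of $B$ plus $Q_{h_j,c}(y_{j,0})\in[0,B-1]$. So it determines every staircase value of column $j$, including the lowest one, which need not be an integer.

By (6), on the compact set of clean triples the input of $\rho$ determines $k$, and determines $G$ to within $2/L$. Apply Lemma 15 to each channel and let $\rho$ be the mean. Only $(N-1)(n_\psi-1)$ coordinates matter for cleanness at node $k$, and each makes at most one pair $(q,c)$ unclean. ∎

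**Corollary 18.** Suppose the widths are at least those of some case of Proposition 17, and put $\theta=\bar K/M$. Then

$$E^{\mathrm{cl}}_{p,w}\le\theta,\qquad E_{p,w}\le2\theta,\qquad E_{p,w}\le\frac{\theta}{1-\theta}\quad\text{if }\theta<1 .$$

If $m=1$ and $M>2\bar K$ is odd, the median is uniformly universal. For any widths $(p,w)$, one of the cases (i)–(iii) applies with $\bar K\le9K$.

*Proof.* The error bounds are trivial for $\theta>1$. Otherwise, by convexity, on $\mathfrak A$ each value $\bar F_M(G)_k$ is within $\eta$ of

$$(1-\theta)f(G)_k+\theta y\qquad\text{for some }y\in C .$$

The diameter of $C$ is $1$ for $\mathcal P_l$ and $2$ for the cube. Since $\eta$ is arbitrary, this gives the first two bounds. For the softmax model, we use the logits $\log((1-\eta)\rho+\eta/l)$ before passing to ReLU networks. Dividing $\rho$ by $1-\theta$ gives the third bound.

If $m=1$ and $M>2\bar K$, a strict majority of the draws is $\eta$-accurate at every graph and node. So is their median.

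For the last claim, use case (iii) if $K=0$. Now let $K\ge1$. We have $N\le\frac32(N-1)$, and $n/b\le\lfloor(n-1)/b\rfloor+1$ for positive integers $n,b$. Hence

$$D/w\le\tfrac32(K+1)\le3K .$$

If $p\ge n_\psi$, use case (ii). If $p\ge w$, use case (i) with widths $(w,w)$. Both give $\bar K=D/w$.

Otherwise $p<\min\{n_\psi,w\}$. Then $n_\psi/p\le2\lfloor(n_\psi-1)/p\rfloor$, so $Nn_\psi/p\le3K$. Case (i) with readout width $p\lfloor w/p\rfloor\ge w/2$ gives $\bar K\le3K+2D/w\le9K$. ∎

## References

R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.

L. Gonon, T. Meyer-Brandis, N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.

R. Herzig, M. Raboh, G. Chechik, J. Berant, A. Globerson. Mapping images to scene graphs with permutation-invariant structured prediction. *NeurIPS*, 2018.

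W. Hurewicz, H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.

D. Krieg, E. Novak, M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468, 2024.

V. Kůrková. Kolmogorov's theorem and multilayer neural networks. *Neural Networks* 5, 1992.

M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53, 2021.

S. Montgomery-Smith. Comparison of sums of independent identically distributed random vectors. *Probab. Math. Statist.* 14, 1993.

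C. Morris, M. Ritzert, M. Fey, W. Hamilton, J. Lenssen, G. Rattan, M. Grohe. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.

R. Murphy, B. Srinivasan, V. Rao, B. Ribeiro. Relational pooling for graph representations. *ICML*, 2019.

R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.

Y. Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel J. Math.* 50, 1985.

E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, I. Posner. Universal approximation of functions on sets. *J. Mach. Learn. Res.* 23, 2022.

K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
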